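# On the Losslessness of Learnware Specifications for Discrete Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *learnware* paradigm, a developer publishes a small *specification* in place of her training data. The reduced kernel mean embedding (RKME) specification is regarded as private because a whole manifold of datasets is compatible with it. Stored records, however, come from a countable alphabet. We ask how many datasets over that alphabet the manifold contains, and prove that there is typically only one. For the Gaussian kernel with any bandwidth outside a countable set, we characterize the compatible datasets exactly: they have the same mass and the same barycenter on every sphere centered at a synthetic point. It follows that typical datasets are determined by their specification in every dimension, even by a specification with one synthetic point. On the line, every rational dataset is determined at every rational bandwidth. The phenomenon survives rounding. Over a fixed finite alphabet, O(log n) binary places typically suffice to recover all n records by lattice reduction.

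## 1 Introduction

The learnware paradigm [Zhou, 2016, Zhou and Tan, 2024] lets users find and reuse trained models without seeing the data behind them. Each model is indexed by a specification. The usual choice is the RKME [Wu et al., 2023], which replaces n records in ℝᵈ by m weighted synthetic points with nearly the same kernel mean embedding.

Lei, Tan and Zhou [2024] proposed a geometric explanation of why this protects the developer. A specification imposes m(d+1) equations on nd unknowns, so the datasets that could have produced it form a fiber of high dimension. Even a brute-force attacker then has a continuum of candidates. They also credit the non-rationality of the Gaussian kernel for the protection, and they extend their no-copy guarantee to discrete distributions.

Training records are integers, category codes or floating-point numbers, and the attacker knows this. A manifold of high dimension may have very few rational points. This suggests a question that, to our knowledge, has not been asked: *how many datasets in the fiber of an RKME specification could actually be stored?*

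It is well known that a generic real linear form is injective on integer vectors, but this does not answer the question. The RKME measures the dataset at synthetic points *chosen by the dataset itself*. These points solve equations built from the data, so they are never generic, and collisions do occur (Section 3.1). We must therefore determine which arithmetic relations the solutions of a non-convex problem can satisfy. Our contributions are as follows:

- We describe the fiber exactly, for every countable alphabet, every d and m, and all but countably many bandwidths. Typically it contains only the original dataset. As a result, the linkage risk of Lei et al. tends to 1 for finely rounded data, however small the specification is. For rational alphabets in general position, including ℚ when d = 1, we prove uniqueness at every algebraic bandwidth.

- We give two reconstruction guarantees at finite precision. The first covers any fixed finite rational alphabet, including grids, with O(log n) bits, which is the optimal order. The second covers records taken from a random pool. It has explicit polynomial bounds, holds at every bandwidth and tolerates inexact optimization.

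## 2 Preliminary

**Datasets.** An *alphabet* is a countable set 𝒳 ⊂ ℝᵈ. A dataset D = (x₁, …, xₙ) over 𝒳 has an empirical distribution p, where pₐ is the fraction of records equal to a. We use the Gaussian kernel k(x,y) = exp(−γ|x−y|²) and call γ > 0 the bandwidth.

**Specifications.** A specification R = (β, Z) consists of distinct points z₁, …, zₘ and nonzero real weights β₁, …, βₘ, with m ≥ 1. Both are published. The RKME minimizes

$$\|\mu_p-\nu\|_{\mathcal H}^2,\qquad \mu_p=\sum_a p_a k(a,\cdot),\qquad \nu=\sum_{j=1}^m\beta_jk(z_j,\cdot), \tag{1}$$

where ℋ is the reproducing kernel Hilbert space of k.

The derivatives of (1) vanish exactly when μₚ and ν have the same value and gradient at every zⱼ. For a finitely supported signed measure c, put

$$(T_Zc)_j=\sum_a c_a\,k(a,z_j)\,(1,a)\in\mathbb R^{1+d}.$$

Since ∇ᵧk(a,y) = 2γ(a−y)k(a,y), the first-order conditions read

$$(T_Zp)_j=\sum_{i=1}^m\beta_i\,k(z_i,z_j)\,(1,z_i),\qquad j=1,\dots,m. \tag{2}$$

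We call R *stationary* for p, or for D, if (2) holds. Every minimizer of (1) is stationary once equal points are merged and zero weights are removed. Results about stationary specifications therefore cover the RKME, and also the other critical points that an optimizer may return.

Let G = (k(zᵢ,zⱼ)) be the Gram matrix, which is invertible, and let L(x) = G⁻¹(k(zᵢ,x))ᵢ. The vector L(x) is never zero. Solving (2) gives the mean-shift form of stationarity [cf. Belhadji et al., 2025]:

$$\beta_j\,(1,z_j)=\sum_a p_a\,L_j(a)\,(1,a). \tag{3}$$

The proofs of the results below are in Appendix C.

## 3 Specification determines the original data

**Quantifying approach.** We use the strongest notion of disclosure.

**Definition 3.1** (Determination). *A specification R that is stationary for D* determines *D over 𝒳 if every dataset over 𝒳, of any size, for which R is stationary has the same empirical distribution as D.*

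An attacker who also knows n then knows all the records, with their multiplicities.

**Technical overview.** By (3), the synthetic points are rational functions of the kernel values. Ax's theorem [1971] bounds from below the transcendence degree of the kernel values together with their exponents, and (3) forces this bound to be attained. There is then no room for any linear relation between different kernel values. We use this fact twice: first to split (2) into one equation per sphere, and then to show that two records rarely share a sphere.

### 3.1 The fiber over an alphabet

**Theorem 3.2** (Exact description of the fiber). *For every alphabet 𝒳 ⊂ ℝᵈ there is a countable set E(𝒳) such that the following holds for all γ ∉ E(𝒳) and all m. Let D and D′ be datasets over 𝒳 with empirical distributions p and p′, and let R be stationary for D. Then R is stationary for D′ if and only if*

$$\sum_{a:\,|a-z_j|=r}p_a\,(1,a)=\sum_{a:\,|a-z_j|=r}p'_a\,(1,a)\qquad\text{for all } j \text{ and all } r\ge0. \tag{4}$$

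Thus the specification discloses the distances from each synthetic point to all the records. It also discloses the barycenter of the records at each distance. A record that is alone on its sphere is its own barycenter, and the next theorem shows that this is the typical case.

**Theorem 3.3** (Typical datasets are determined). *Let γ ∉ E(𝒳), and fix m ≥ 1.*

*(a) If d = 1, every dataset over 𝒳 is determined by each of its stationary specifications.*

*(b) For n ≥ 3 there is a nonzero polynomial Q on (ℝᵈ)ⁿ, depending only on n, m and d, such that every D ∈ 𝒳ⁿ with Q(D) ≠ 0 is determined by each of its stationary specifications with at most m points.*

*(c) If 𝒫 has finite support in 𝒳, the conclusion of (b) holds for D ∼ 𝒫ⁿ with probability 1 − O(n^{−1/2}). The constant depends only on 𝒫 and m.*

**Remark.** Exceptions exist when d ≥ 2. Take 𝒳 = ℚ², m = 1 and γ < 1/2. The dataset {±e₁} has embedding

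$$\mu(z)=e^{-\gamma(1+|z|^2)}\cosh(2\gamma\, e_1\!\cdot z)\le e^{-\gamma}e^{-\gamma(1-2\gamma)|z|^2}.$$

For m = 1 the optimal point maximizes μ, so the RKME is (β,z) = (e^{−γ}, 0). The dataset {±e₂} has the same RKME. Likewise, any two nearby rational points can be rotated by a right angle about their midpoint, so (b) fails for n = 2. The rate in (c) is also sharp: for even n, a uniform sample from {±e₁} is exactly balanced with probability of order n^{−1/2}.

### 3.2 Linkability risk evaluation

In the linkage game of Lei et al., the dataset consists of n−1 independent samples and one further record. That record is either the attacker's target or a fresh sample conditioned to differ from the target. The linkage risk R_L is the supremum, over targets, of the true positive rate minus the false positive rate.

**Corollary 3.4** (Linkage risk of rounded data). *Let 𝒫 have a density, let n ≥ 3 and γ ∉ E(ℚᵈ), and suppose that a stationary specification with at most m points is released. If the records are rounded to t binary places, a brute-force attack achieves R_L → 1 as t → ∞.*

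Corollary 4.5 of Lei et al. asserts that releasing the RKME instead of the data lowers this risk by at least 0.999 when m ≤ n/2. For rounded data, the reduction instead tends to zero, even when m = 1.

### 3.3 Explicit bandwidths

A bandwidth drawn from a continuous distribution avoids E(𝒳). However, the set that our proof excludes contains every rational number, so explicit bandwidths need another argument.

**Theorem 3.5** (Algebraic bandwidths). *Let γ > 0 be algebraic.*

*(a) Suppose that 𝒳 ⊂ ℚᵈ meets every sphere in an affinely independent set. Then every dataset over 𝒳 is determined by each of its stationary specifications. In particular, this holds for d = 1 and 𝒳 = ℚ.*

*(b) If Schanuel's conjecture is true, the conclusions of Theorems 3.2 and 3.3 and Corollary 3.4 hold at γ for all alphabets with algebraic coordinates.*

Part (a) is unconditional. For example, at γ = 0.1, the value used in the experiments of Lei et al., one synthetic point and its weight determine any list of rational numbers of known length, up to order.

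**Remark.** The transcendence of the kernel is essential to (a). Consider the Cauchy kernel 1/(1+(x−y)²). For 0 ≤ a ≤ 1/2, the embedding of {±a} is

$$\frac{1+a^2+z^2}{(1+a^2+z^2)^2-4a^2z^2},$$

which is maximized only at z = 0. Hence the disjoint datasets {0, 0, ½, −½} and {⅓, ⅓, −⅓, −⅓} have the same one-point RKME, (9/10, 0). Non-rationality, which Lei et al. regard as a source of protection, is what rules out such collisions for the Gaussian kernel.

## 4 Specification leaks at finite precision

Section 3 follows the source's model, in which the attacker sees exact real numbers and has unlimited time. We now remove both assumptions. The attack treats (2) as a noisy linear system for the integer counts np and solves it by lattice reduction. The difficulty is to show that no other short integer vector nearly solves the system.

### 4.1 Arbitrary finite alphabets

**Theorem 4.1** (Logarithmic precision suffices). *Fix m ≥ 1, a distribution 𝒫 with finite support S ⊂ ℚᵈ, and a compact interval I ⊂ (0,∞) of positive length. There is a constant C with the following property. Let b = ⌈C log n⌉, draw γ uniformly from I ∩ 2^{−b}ℤ, and independently draw D ∼ 𝒫ⁿ. With probability tending to 1 as n → ∞, the counts of D can be computed from n, γ and any minimizer of (1) rounded to b binary places. The running time is polynomial in log n.*

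*The same holds for all stationary specifications with at most m points in a prescribed ball, with C depending on the ball.*

Every input to this attack, including the bandwidth, is a finite binary string. The order log n cannot be improved. Indeed, if K = |S| ≥ 2, each vector of counts has probability O(n^{−(K−1)/2}). Any description that identifies the counts with constant probability therefore needs Ω(log n) bits.

### 4.2 Records from a random pool

The constant in Theorem 4.1 is not explicit. We obtain explicit bounds when the attacker knows a pool of candidate records and wants to learn which of them were used.

**Theorem 4.2** (Polynomial-time reconstruction). *Let d ≥ 2, γ > 0 and 0 < η < 1. Let a₁, …, a_K be independent random points of the unit ball, each with density at most Φ times the uniform density. For a sufficiently large absolute constant C, put*

$$b=C\Big[(K+d)\big(K+d+\log(n\Phi)+\gamma+|\log\gamma|\big)+\log(1/\eta)\Big].$$

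*With probability at least 1−η, the following holds simultaneously for all datasets of n records from the pool and all specifications. If one synthetic point z lies in the unit ball and satisfies*

$$|\mu_p(z)-\nu(z)|+\tfrac1{2\gamma}|\nabla\mu_p(z)-\nabla\nu(z)|\le2^{-b},$$

*then the counts of the dataset can be computed in time polynomial in b. The attack needs n, together with γ, the pool, z, ν(z) and ∇ν(z) to O(b) binary places.*

## 5 Discussion

The size m is meant to trade search ability against privacy. Our results show that, at sufficient precision, it does not control exact disclosure: m = 1 already discloses a typical discrete dataset. A valid guarantee for such data must use something else, such as coarse rounding, added noise or optimization error.

The results have three limitations. First, the attacks use the weights, and we do not analyze a release of the synthetic points alone. Second, the required precision can far exceed 64 bits, so we do not claim an attack on a deployed system. Third, for a prescribed rational bandwidth and a full grid in dimension d ≥ 2, we obtain the exact description (4) only under Schanuel's conjecture. Removing this assumption, and making the constant in Theorem 4.1 explicit, remain open.

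## 6 Concluding remarks

We determined which datasets over a countable alphabet are compatible with a Gaussian RKME specification. For all but countably many bandwidths, they are exactly those with the same masses and barycenters on spheres around the synthetic points. Typically only the original dataset qualifies, and in the two settings of Section 4 it can be recovered efficiently from finitely many bits. The dimension of the fiber is therefore not, by itself, a measure of privacy.

## A Related work

### A.1 Related work of learnware and kernel quantization

The fiber, the brute-force attacker and the linkage risk are taken from Lei et al. [2024]. Our proofs do not use their theorems. Their Proposition C.16 treats discrete distributions, but it asks whether a synthetic point *equals* a record. We ask whether the records can be inferred.

Problem (1) is also known as weighted quantization in maximum mean discrepancy. Belhadji et al. [2025] study its fixed-point equations. Logarajah et al. [2026] study its landscape on the line by counting zeros. Zero counting can identify a measure when m is comparable to its number of atoms, whereas our results need no relation between the two.

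### A.2 Related work of reconstruction and transcendence

Reconstruction attacks on trained models [Haim et al., 2022, Barzilai et al., 2025] rely on having many parameters or queries compared with the number of unknowns. Injective embeddings of multisets over a countable alphabet are known when the features are designed for the purpose or chosen generically, independently of the data [Zaheer et al., 2017, Amir et al., 2023]. Lattice decoding from one random measurement goes back to Lagarias and Odlyzko [1985], and was developed for regression by Gamarnik and Zadik [2018]. Our decoder follows this line. What is new is the analysis of measurements that depend on the unknown dataset.

Wang [2026] used Ax's theorem to show that a homoscedastic Gaussian mixture has finitely many critical points. Améndola and Rodriguez [2026] and Okuno [2026] extended this result. Lemma C.1(b) adapts their idea to m interacting points. Lemma C.1(a), on which our main results rest, differentiates in the bandwidth instead and exploits equality in Ax's bound. Using a generic parameter to obtain Schanuel-type statements follows Bays et al. [2010]. The valuation argument for Theorem 3.5(a) is the standard tropical test for singular hypersurfaces [see Dickenstein and Tabera, 2012], applied to the Delaunay lifting a ↦ |a|².

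## B Background

### B.1 Transcendence

An *E-derivation* is a field derivation ∂: ℝ → ℝ with ∂(eˣ) = eˣ∂x for all x. Its kernel is a subfield closed under exp. For a subfield A ⊂ ℝ, let ecl(A) be the set of numbers killed by every E-derivation that vanishes on A.

**Kirby's theorem** [2010, Theorem 1.1 and Remark 3.4 of the arXiv version]. If A is countable, then ecl(A) is countable.

**Ax's theorem** [1971, Theorem 3]. Let ∂ be an E-derivation with kernel F. If r ≥ 1 and y₁, …, y_r are ℚ-linearly independent modulo F, then F(y₁, …, y_r, e^{y₁}, …, e^{y_r}) has transcendence degree at least r+1 over F.

The **Hermite–Lindemann theorem** says that e^α is transcendental for every nonzero algebraic α. **Schanuel's conjecture**, used only in Theorem 3.5(b), says that ℚ(y₁, …, y_r, e^{y₁}, …, e^{y_r}) has transcendence degree at least r whenever the yᵢ are ℚ-linearly independent.

### B.2 Tame geometry

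The real field with exp, written ℝ_exp, and the real field with restricted analytic functions, written ℝ_an, are o-minimal. We use the following facts [Miller, 1994, van den Dries and Miller, 1996, Yomdin and Comte, 2004].

- **(T1)** A countable definable set is finite. The members of a definable family of subsets of ℝ are unions of boundedly many points and intervals. In particular, their length is a definable function of the parameters. A definable function on a simplex is continuous outside a closed definable set of smaller dimension.
- **(T2)** In ℝ_an, for each definable family of functions ψ(p,ε) there is a finite set of exponents with the following property. As ε ↓ 0, each ψ(p,·) is either eventually zero or asymptotic to a nonzero multiple of ε^α, for some α in that set.
- **(T3)** If B is definable of dimension at most ℓ, its intersection with any ball of radius r can be covered by O((r/s)^ℓ) balls of radius s ≤ r. The constant depends only on B.

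### B.3 Lattices

Given a rational lattice of rank K and a rational target, the algorithm of Babai [1986] finds in polynomial time a lattice point whose distance to the target is at most 2^{K/2} times the minimum.

## C Proofs

### C.1 Lemmas

In Lemmas C.1 and C.2, A ⊂ ℝ is a countable field, and p is a finitely supported probability distribution on Aᵈ with masses in A. We write A(Z) for the field generated by A and the coordinates of the synthetic points.

**Lemma C.1.** *(a) If γ ∉ ecl(A) and (β,Z) is stationary for p, then the numbers e^{−γθ}, for θ ∈ A(Z), are linearly independent over A.*

*(b) For every γ > 0 and every m, p has finitely many stationary specifications with m points.*

*Proof.* Let (β,Z) be stationary, and let ∂ be an E-derivation vanishing on A, with kernel F. Let Θ ⊂ A(Z) be a finitely generated additive group that contains 1, all |zᵢ−zⱼ|², and all |a−zⱼ|² with pₐ > 0. Put Θ₀ = {θ ∈ Θ : γθ ∈ F}.

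The group Θ/Θ₀ is finitely generated and torsion-free, hence free. Choose θ₁, …, θ_r ∈ Θ representing a basis, and put yᵢ = −γθᵢ and uᵢ = e^{yᵢ}. The yᵢ are ℚ-linearly independent modulo F. For each θ ∈ Θ, the number e^{−γθ} is an element of F times a Laurent monomial in u.

All kernel values in (3) therefore lie in F(u). Since βⱼ ≠ 0, so do the coordinates of every zⱼ. Hence

$$\Theta\subset F(u),\qquad F(y,u)\subset F(\gamma,u_1,\dots,u_r). \tag{5}$$

(a) Choose ∂ with ∂γ ≠ 0. Then 1 ∉ Θ₀, so r ≥ 1. By Ax's theorem and (5), the r+1 numbers γ, u₁, …, u_r are algebraically independent over F.

If Θ₀ contained some θ ≠ 0, then (5) would give γ = (γθ)/θ ∈ F(u), a contradiction. So Θ₀ = 0. Distinct elements θ ∈ Θ thus give distinct Laurent monomials e^{−γθ} in algebraically independent numbers, and these are linearly independent over F ⊃ A. Since Θ can be chosen to contain any finite subset of A(Z), the claim follows.

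(b) Take any ∂ vanishing on A(γ). By (5), the transcendence degree of F(y,u) over F is at most r. Ax's theorem forces r = 0, so the coordinates of Z lie in F. As ∂ was arbitrary, they lie in the countable set ecl(A(γ)). The weights are determined by Z through (3). The stationary specifications thus form a countable set definable in ℝ_exp, which is finite by (T1). □

Call a ∈ supp p *isolated* if, for some j, no other point of supp p is at distance |a−zⱼ| from zⱼ.

Cramer's rule and the Leibniz formula give a finite expansion

$$\det(G)\,L_j(x)=\sum_{\theta\in A(Z)}N_{j,\theta}(x)\,e^{-\gamma\theta},\qquad x\in\operatorname{supp}p, \tag{6}$$

where the N_{j,θ}(x) are integers of absolute value at most m!.

**Lemma C.2.** *Let γ ∉ ecl(A), and let (β,Z) be stationary for p.*

*(a) Let c be finitely supported on Aᵈ, with values in A. Then T_Z c = 0 if and only if the sum of cₐ(1,a) over each sphere centered at a synthetic point is zero.*

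*(b) If a, a′ ∈ supp p are equidistant from zⱼ, then for every θ,*

$$\sum_x p_x\,N_{j,\theta}(x)\,\big(|x-a|^2-|x-a'|^2\big)=0. \tag{7}$$

*Proof.* (a) Group the terms of (T_Z c)ⱼ by the value of |a−zⱼ|², and apply Lemma C.1(a) to each coordinate.

(b) The function h(x) = |x−a|² − |x−a′|² is affine, has coefficients in A and vanishes at zⱼ. By (3), Σₓ pₓLⱼ(x)h(x) = βⱼh(zⱼ) = 0. Insert (6) and apply Lemma C.1(a). □

**Lemma C.3.** *For each finite S ⊂ ℝᵈ and each m, there is a finite set Λ ⊂ ℝ^S∖{0} with the following property. Suppose that p has support S and that λ·p ≠ 0 for all λ ∈ Λ. Then, under the hypotheses of Lemma C.2, every point of S is isolated for every stationary specification with at most m points.*

*Proof.* Let Λ consist of the nonzero vectors λₓ = Nₓ(|x−a|² − |x−a′|²), where a, a′ ∈ S and the Nₓ are integers with |Nₓ| ≤ m!.

Suppose that a is not isolated. Since L(a) ≠ 0, there are j and θ with N_{j,θ}(a) ≠ 0. Some a′ ≠ a in S is at the same distance from zⱼ as a. Then (7) reads λ·p = 0, where λₐ = −N_{j,θ}(a)|a−a′|² ≠ 0. Thus λ ∈ Λ, a contradiction. □

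**Lemma C.4** (Decoding). *Let H = 6n·2^{K/2}. Let T be a real matrix with K columns such that |Tc| > ε for all nonzero c ∈ ℤᴷ with |c| ≤ H. Let v ∈ ℤᴷ satisfy |v| ≤ n. Suppose we are given rational δ, T̃ and ỹ with*

$$0<\delta\le\varepsilon/(2H),\qquad\|\tilde T-T\|\le\delta,\qquad|\tilde y-Tv|\le n\delta .$$

*Then v can be computed in polynomial time.*

*Proof.* Apply Babai's algorithm to the lattice {(c, T̃c/δ) : c ∈ ℤᴷ} and the target (0, ỹ/δ). The lattice point of v is within 3n of the target. Let v′ be the output and put c = v′−v. Then |(c, T̃c/δ)| ≤ 3n(1+2^{K/2}) ≤ H. Hence |c| ≤ H and |Tc| ≤ 2δH ≤ ε, which forces c = 0. □

**Lemma C.5** (Minimizers stay bounded). *Fix m, 𝒫, S and I as in Theorem 4.1. There is a ball that contains the synthetic points of every minimizer of (1), for all γ ∈ I and all distributions p on S with p ≥ 𝒫/2.*

*Proof.* Let K = |S|. If m ≥ K, the minimizer is p itself. Assume m < K, and let J_ℓ be the infimum of (1) with at most ℓ points.

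**Step 1.** We claim that J_m ≥ κ for some κ > 0 independent of p and γ. For a function f, consider the matrix with entries e^{γ|x+x′|²}f(x+x′), for x, x′ ∈ S. Its rank is at most m when f is a combination of m kernels. Its rank is K when f = μₚ, because the matrix (e^{2γa·x})_{a,x∈S} is invertible. Since ‖f‖_∞ ≤ ‖f‖_ℋ, the claim follows by compactness of the range of (p,γ).

**Step 2.** Let f be the residual for at most m−1 points with optimal weights. Then ‖f‖² = ⟨f,μₚ⟩ = Σpₐf(a), so f(a) ≥ ‖f‖² for some a. Adding the point a with weight f(a) lowers (1) by f(a)². Hence J_m ≤ J_{m−1}(1−J_{m−1}) ≤ (1−κ)J_{m−1}.

**Step 3.** Embed ℋ isometrically in L²(ℝᵈ) by sending k(z,·) to a constant multiple of e^{−2γ|·−z|²}. Consider a combination of N = K+m kernels whose centers have first coordinate at most 0.

On each line parallel to the first axis, it has the form e^{−2γs²}φ(s), where φ is a sum of N exponentials with nonpositive rates. The sequence φ(s), φ(s+1), … obeys a linear recurrence of order N with characteristic roots in (0,1]. Therefore |φ(s+ℓ)| ≤ 2^{Nℓ} max_{0≤i<N}|φ(s+i)|.

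Integrate the square of this bound over s ∈ [0,1] and over the lines. For a positive integer W, the fraction of the squared norm in the half-space {s ≥ W} is at most

$$\tau(W)^2=\sum_{\ell\ge W}4^{N\ell}e^{4\gamma(N^2-\ell^2)}.$$

This tends to 0 as W → ∞, uniformly on I. Fix W such that 4τ(W)² < κ.

**Step 4.** Suppose that a minimizer has a point with some coordinate larger than max_{a∈S}|a| + 2mW in absolute value. Then a slab of width 2W, free of synthetic points, separates a nonempty group of synthetic points from S and from the remaining points. Split ν = ν_in + ν_out accordingly, and put f = μₚ − ν_in.

Splitting the L² inner product at the middle of the slab and using Step 3 gives |⟨f,ν_out⟩| ≤ 2τ(W)‖f‖‖ν_out‖. Hence

$$J_m=\|f-\nu_{\rm out}\|^2\ge(1-4\tau(W)^2)\|f\|^2>(1-\kappa)J_{m-1}.$$

This contradicts Step 2. □

### C.2 Proof of Theorem 3.2

Let A be the field generated by the coordinates of 𝒳, and put E(𝒳) = ecl(A). This set is countable by Kirby's theorem. By (2), R is stationary for D′ exactly when T_Z(p−p′) = 0. Apply Lemma C.2(a). □

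### C.3 Proof of Theorem 3.3 and Corollary 3.4

(a) A sphere in ℝ has at most two points. A measure on it is determined by its mass and first moment, so (4) gives p′ = p.

For (b) and (c), it suffices to show that every a ∈ supp p is isolated. Indeed, (4) then says that p′ has mass pₐ and barycenter a on some sphere through a. By strict convexity, all of this mass sits at a. So p′ₐ = pₐ on supp p, and hence p′ = p.

(b) Let Q be the product of the following polynomials:

1. |xᵢ−xₖ|², for i ≠ k;
2. (xᵢ−xₗ)·(xₖ−xₗ), for distinct i, k, l;
3. Σₗ Nₗ(|xₗ−xᵢ|² − |xₗ−xₖ|²), for i ≠ k and integers |Nₗ| ≤ m!, omitting those N that vanish outside {i,k} and satisfy Nᵢ = Nₖ.

Each factor of the third kind is a nonzero polynomial. If Nₗ ≠ 0 for some l ∉ {i,k}, its gradient in xₗ is 2Nₗ(xₖ−xᵢ). Otherwise it equals (Nₖ−Nᵢ)|xᵢ−xₖ|².

Let Q(D) ≠ 0. Then the records are distinct and each has mass 1/n. Suppose that a record a is not isolated. For each j, choose a record aⱼ ≠ a at the same distance from zⱼ as a.

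By (7), every vector N_{j,θ} must be of the omitted kind. By (6), Lⱼ(a) = Lⱼ(aⱼ), and Lⱼ vanishes at all other records. Equation (3) now gives

$$z_j=\tfrac12(a+a_j)\qquad\text{for every }j.$$

In particular, the aⱼ are distinct. Since L never vanishes, every record other than a is one of the aⱼ. So there are n−1 ≥ 2 synthetic points.

Only the first coordinate of L(a₁) is nonzero. The definition of L therefore gives k(zᵢ,a₁) = L₁(a₁)k(zᵢ,z₁) for all i. Taking i = 1 and i = 2 yields

$$|z_2-a_1|^2=|z_1-a_1|^2+|z_2-z_1|^2 .$$

This says that (a₂−a₁)·(a−a₁) = 0, which contradicts Q(D) ≠ 0.

(c) Let S = supp 𝒫. The empirical distribution has support S except with exponentially small probability. Take λ in the set Λ of Lemma C.3. If λ is constant, then λ·p ≠ 0. Otherwise nλ·p is a sum of n independent copies of a bounded, nondegenerate variable. By the Berry–Esseen theorem, it equals zero with probability O(n^{−1/2}). A union bound over Λ completes the proof. □

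*Proof of Corollary 3.4.* The attacker selects the first dataset of size n on the grid, in a fixed enumeration, for which the released specification is stationary. She reports whether it contains the target.

Let X₀, …, Xₙ be independent samples from 𝒫. Almost surely they are distinct and Q(X₁, …, Xₙ) ≠ 0. By continuity, the same holds after rounding for all large t.

Draw the target from the rounded distribution. If it is included, the dataset is an independent rounded sample. If it is excluded, the joint law of the target and the dataset is within o(1) in total variation of n+1 independent rounded samples. By (b), the attacker is correct with probability 1−o(1) in both cases. The supremum over targets is at least the average, so R_L → 1. □

### C.4 Proof of Theorem 3.5

(a) Suppose that R is stationary for two empirical distributions p ≠ p′. Put c = p−p′ and z = z₁. Choose a positive integer N with Na ∈ ℤᵈ for all a ∈ supp c. Put q = e^{−γ/N²}, and let u be the coordinatewise exponential of 2γz/N. Then

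$$k(a,z)=e^{-\gamma|z|^2}\,q^{|Na|^2}u^{Na}.$$

Since (T_Z c)₁ = 0, every affine function h satisfies

$$\sum_a c_a\,h(a)\,q^{|Na|^2}u^{Na}=0. \tag{8}$$

By the Hermite–Lindemann theorem, q is transcendental. The order of vanishing at q = 0 is thus a valuation on ℚ(q), trivial on ℚ. Extend it to a real-valued valuation ord on the finitely generated field ℚ(q,u). Let w = −ord(u)/(2N) ∈ ℝᵈ, with ord applied coordinatewise. Then

$$\operatorname{ord}\big(q^{|Na|^2}u^{Na}\big)=N^2\big(|a-w|^2-|w|^2\big).$$

The points of supp c that minimize this quantity lie on a sphere centered at w, so they are affinely independent. Choose h with rational coefficients that equals 1 at one of them and 0 at the others. Then (8) has exactly one nonzero term of least valuation. Such a sum cannot vanish, a contradiction.

(b) Let A be the field of real algebraic numbers. Take Θ as in the proof of Lemma C.1, with a basis θ₁, …, θ_r, and put yᵢ = −γθᵢ and uᵢ = e^{yᵢ}. Equation (3) gives Θ ⊂ A(u), so yᵢ ∈ A(u). By Schanuel's conjecture, the uᵢ are algebraically independent.

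This yields the conclusion of Lemma C.1(a). That conclusion is the only consequence of γ ∉ ecl(A) used in Lemmas C.2 and C.3 and in Sections C.2 and C.3. □

### C.5 Proof of Theorem 4.1

With probability tending to 1 we have p ≥ 𝒫/2. By Lemma C.5, it is therefore enough to treat stationary specifications with at most m points in a fixed ball. Call these *admissible*. We may assume K = |S| ≥ 2. Let Δ be the simplex of real probability vectors on S. Let B₀ be the union of its boundary and its sections by the hyperplanes λ·p = 0 of Lemma C.3. Then dim B₀ ≤ K−2.

**Step 1: few bandwidths are bad.** For p ∈ Δ∖B₀, a unit vector c ∈ ℝ^S and γ ∈ I, define

$$g(p,c,\gamma)=\min_{(\beta,Z)\text{ admissible}}\ \min\Big\{|T_Zc|,\ \frac1{1+\|\beta\|_1}\Big\},$$

with g = 1 if no specification is admissible. By Lemma C.1(b), the minimum is over a finite set. The function g is Lipschitz in c, uniformly in p and γ. It is definable in ℝ_an, because exp is only evaluated on a bounded interval.

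Fix p and c. Let A be the field generated by their entries, and let γ ∉ ecl(A). By Lemma C.3, every point of S is isolated. By Lemma C.2(a), T_Z c = 0 would then force c = 0. So g(p,c,γ) > 0 for all but countably many γ.

By (T1), the function

$$\psi(p,\varepsilon)=\sup_{|c|=1}\operatorname{Leb}\{\gamma\in I:\ g(p,c,\gamma)\le\varepsilon\}$$

is definable. It tends to 0 as ε ↓ 0. To see this, let cᵢ → c and εᵢ → 0. The set {g(p,cᵢ,·) ≤ εᵢ} lies in {g(p,c,·) ≤ εᵢ + O(|cᵢ−c|)}, whose measure tends to 0. Compactness of the unit sphere gives the claim.

**Step 2: a polynomial bound.** By (T2), there is α > 0 such that

$$V(p)=\sup_{0<\varepsilon\le1}\varepsilon^{-\alpha}\psi(p,\varepsilon)$$

is finite on Δ∖B₀. By (T1), V is continuous outside a closed definable set B ⊃ B₀ of dimension at most K−2. Its maximum over the compact set {p ∈ Δ : dist(p,B) ≥ s} is finite and is a definable function of s. By (T2) again, there is C₁ such that, for large n,

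$$\psi(p,\varepsilon)\le n^{C_1}\varepsilon^\alpha\qquad\text{whenever }\operatorname{dist}(p,B)\ge1/n\text{ and }0<\varepsilon\le1. \tag{9}$$

**Step 3: the sample avoids B.** By Chebyshev's inequality, |p−𝒫| ≤ √((log n)/n) with probability tending to 1. By (T3), this ball contains O((n log n)^{(K−2)/2}) empirical distributions within 1/n of B. Each has multinomial probability O(n^{−(K−1)/2}). So (9) applies with probability tending to 1.

**Step 4: decoding.** Fix such a p, and let H = 6n·2^{K/2}. For each nonzero c ∈ ℤ^S with |c| ≤ H, consider the bandwidths with g(p,c/|c|,γ) ≤ ε. They form O(1) intervals of total length at most n^{C₁}ε^α. The random bandwidth lies in one of these sets with probability

$$O\big(n^K(n^{C_1}\varepsilon^\alpha+2^{-b})\big).$$

This tends to 0 for ε = n^{−(K+C₁+1)/α} and large C.

Outside this event, every admissible specification has 1+‖β‖₁ < 1/ε and |T_Z c| > ε for all these c. The rounded specification gives T_Z with error O(2^{−b}). Through the right side of (2), it also gives T_Z(np) with error O(n2^{−b}/ε). For large C, Lemma C.4 recovers np. All numbers involved have O(log n) bits. □

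### C.6 Proof of Theorem 4.2

For z in the unit ball, put xᵢ = aᵢ−z and sᵢ = e^{−γ|xᵢ|²}, and define

$$U_zc=\sum_i c_is_i\,(1,x_i).$$

Then U_z(np) = n(μₚ(z), ∇μₚ(z)/(2γ)). Let H = 6n·2^{K/2} and M = max(2ᵈ, H, Φ, e^{4γ}, 1/γ). We write f ≲ g for f ≤ M^{O(1)}g, with an absolute implied constant. Note that K, d ≤ M and 1/M ≤ sᵢ ≤ 1.

We claim that for each nonzero c ∈ ℤᴷ with |c| ≤ H, and each ε ≤ 1,

$$\Pr\big[\,|U_zc|\le\varepsilon\text{ for some }z\text{ in the unit ball}\,\big]\le M^{O(d)}\varepsilon^{1/6}. \tag{10}$$

Given (10), take a union bound over at most (2H+1)ᴷ vectors. With probability at least 1−η, every U_z satisfies the hypothesis of Lemma C.4, with

$$\log(1/\varepsilon)=O\big(K\log H+d\log M+\log(1/\eta)\big).$$

The theorem follows. It remains to prove (10).

**At most two nonzero entries.** If c has one nonzero entry, then |U_z c| ≥ 1/M. If it has two, say c₁ and c₂, then |U_z c| ≤ ε implies |c₁s₁(x₁−x₂)| ≤ 3ε. So |a₁−a₂| ≤ 3Mε. This event does not involve z and has probability ≲ ε.

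**At least three nonzero entries.** Suppose that c₁c₂c₃ ≠ 0. We first fix z and bound the probability that |U_z c| ≤ 2ε. Condition on a₄, …, a_K. At the cost of a factor (2ᵈΦ)³ ≤ M⁶, we may take x₁, x₂, x₃ independent and uniform in the ball of radius 2. Their directions are then uniform and independent of their lengths.

Given x₂ and x₃, two values of x₁ that satisfy the inequality obey |s₁−s₁′| ≤ 4ε and |s₁x₁−s₁′x₁′| ≤ 4ε. They are therefore within 12Mε of each other. So the conditional probability is at most (6Mε)ᵈ.

We next show that a suitable x₁ exists only with probability ≲ ε^{1/6}. Put w = Σ_{i≥3}cᵢsᵢxᵢ, and distinguish three cases.

- The event |x₂| < ε^{1/3} has probability at most ε^{1/3}.
- Suppose that |w| < ε^{1/3}. Then c₃s₃x₃ is within ε^{1/3} of a fixed vector. So either |x₃| < ε^{1/6}, or the direction of x₃ lies in a fixed cap of radius O(Mε^{1/6}). Since d ≥ 2, this has probability ≲ ε^{1/6}.
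- Otherwise, fix x₃ and |x₂|, and compare two solutions (x₁,x₂) and (x₁′,x₂′). The first coordinate gives |s₁−s₁′| ≤ 4ε. Since |s₁x₁|² = s₁² log(1/s₁)/γ, the two values of |c₁s₁x₁|² differ by ≲ ε. The remaining coordinates then show that the two values of |w+c₂s₂x₂|² differ by ≲ ε. Hence |w·(x₂−x₂′)| ≲ ε. The direction of x₂ is thus confined to a slab of width σ ≲ ε^{1/3}. Such a slab has spherical measure O(√(dσ)) ≲ ε^{1/6}.

For fixed z, the probability is therefore at most M^{O(d)}ε^{d+1/6}. The map z ↦ U_z c is M^{O(1)}-Lipschitz. Hence there is a net of (M^{O(1)}/ε)ᵈ points in the unit ball such that the event in (10) forces |U_z c| ≤ 2ε at one of them. A union bound over the net proves (10). □
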